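# On the instability concealed by hidden units in restricted Boltzmann machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete model is S-stable when the log-ratio of its extremal probabilities (LREP) grows at most linearly in the number of variables. Consider restricted Boltzmann machines with $N$ visible units, $M=O(N)$ hidden units, and hidden biases of total size $O(N)$. Kaplan, Nordman and Vardeman state that the visible and joint models are then stable or unstable together. This is false in general, and we determine when it is true. For weights bounded by $w$, the equivalence holds throughout the class if and only if $wM^{3/2}=O(N)$. If the visible LREP is at most $v$, where $v\ge\max\{N,wM\}$, the largest possible joint LREP has order exactly $v+M^{3/4}\sqrt{wv}$. Thus, with $M=N$ and bounded weights, a stable visible model can conceal a joint LREP of order $N^{5/4}$ and no more. In this case there are stable visible models for which every restricted Boltzmann representation, of any width, has joint LREP at least of that order.

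*Keywords:* Instability, Restricted Boltzmann Machines, Latent Variables, Gaussian Correlation

## 1 Introduction

A latent variable model has two distributions of interest. The marginal of the visible variables describes the data, while the joint distribution is the one used in simulation. We ask how badly behaved the second can be when the first is well behaved.

The measure of behavior comes from Schweinberger (2011), in the general form given by Kaplan, Nordman and Vardeman (2016), hereafter KNV. For a positive probability mass function $P$ on a finite set, let
$$\mathrm{LREP}(P)=\log\frac{\max P}{\min P}.$$
A sequence of models is *S-stable* if its LREP divided by its number of variables stays bounded, and *S-unstable* if this ratio tends to infinity. KNV show that S-unstable models concentrate on their modal sets.

For restricted Boltzmann machines (RBMs), KNV compare the two distributions in Proposition 2 of their Section 4.4 (we refer to the arXiv text). With $O(N)$ hidden units, visible instability implies joint instability. Part (iii.6) asserts the converse when the hidden biases have total size $O(N)$. The converse fails, because hidden units can cancel in the marginal.

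Cancellation itself is known. Bresler et al. (2018) give examples, Goel, Klivans and Koehler (2020) discuss it as an obstacle to structure learning, and Bresler and Buhai (2020) limit it when latent variables are sparse. We know of no earlier sharp bound on the total amount of interaction that can cancel. Such a bound is our main result.

Section 2 describes the model and two examples. Section 3 gives a comparison inequality valid for every RBM, shows that it is sharp, and shows that concealed instability cannot always be removed by changing parameters. Sections 4 and 5 give illustrations and statistical consequences. Proofs are in Appendix A.

Throughout, $c$ and $C$ are positive constants, absolute unless stated otherwise. We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $\ell_1$ and maximum norms.

## 2 Examples

### 2.1 Restricted Boltzmann Machines

An RBM has parameters $\theta=(a,b,W)\in\mathbb R^N\times\mathbb R^M\times\mathbb R^{M\times N}$ and joint distribution
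$$\tilde P_\theta(x,h)\propto\exp(a^Tx+b^Th+h^TWx),\qquad x\in\{\pm1\}^N,\ h\in\{\pm1\}^M.$$
We take $M\ge1$ and write $W_j\in\mathbb R^N$ for the $j$th row of $W$. The visible marginal satisfies
$$\log P_\theta(x)=a^Tx+\sum_{j=1}^M\log\cosh(b_j+W_j^Tx)+\text{constant}.\tag{1}$$
Put $V=\mathrm{LREP}(P_\theta)$ and $J=\mathrm{LREP}(\tilde P_\theta)$. We measure the weights in three ways:
$$\|W\|=\max_{x\in\{\pm1\}^N}|Wx|_1,\qquad S=\sum_j|W_j|,\qquad \rho=\sum_j|W_j|_\infty.$$

As in KNV, the joint LREP is easy to estimate:
$$\max\{V,\,2|a|_1,\,2|b|_1,\,2\|W\|\}\le J\le 2(|a|_1+|b|_1+\|W\|).\tag{2}$$
Indeed, summing over $h$ cannot increase an LREP. The other three lower bounds follow by averaging the exponent over $h$, over $x$, and over $\pm(x,h)$, respectively. For uniform $x$, the Jensen and Khintchine inequalities give
$$\max\{\rho,S/\sqrt3\}\le \mathrm E|Wx|_1\le\min\{S,\|W\|\}.\tag{3}$$
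In particular, $J\ge S$ and $J\ge2\rho$.

### 2.2 Cancellation Among Hidden Units

Both examples have $M=N$ and zero biases.

**Example 2.1.** Take $W=wI$. Then (1) is constant, so $V=0$, whereas $J=2wN$.

**Example 2.2.** Let $N=2^n$. Let the rows of $W$ run through $\{\pm1\}^n$ on the first $n$ coordinates and vanish elsewhere. Changing the sign of a visible variable permutes the terms of (1), so $V=0$. Yet $J\ge S=N\sqrt{\log_2N}$.

Example 2.1 with $w\to\infty$ contradicts part (iii.6) of KNV's proposition, and Example 2.2 does so with bounded weights. The error is in the proof of their part (ii), where $\min_x\max_h$ is replaced by $\max_h\min_x$.

## 3 Main Results on Concealed Instability

### 3.1 A Comparison Inequality

The central step concerns matrices. Let
$$\omega=\max_{x\in\{\pm1\}^N}|Wx|_1-\min_{x\in\{\pm1\}^N}|Wx|_1.$$

**Proposition 3.1.** Every real $M\times N$ matrix satisfies
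$$\|W\|\le2\omega+CM^{1/4}\sqrt{\rho(\omega+\rho)}.$$

The proof constructs four distributions on the cube under which each hidden unit receives a nearly Gaussian input. The means and variances are coordinated so that, to leading order, all units contribute with the same sign to an alternating sum of four expectations of $|Wx|_1$. That sum is at most $2\omega$.

**Theorem 3.2.** For every RBM, with $U=V+|b|_1+\rho+M$,
$$J\le C\big(U+M^{1/4}\sqrt{\rho U}\big).$$

Together with (2) and (3), this gives
$$\tfrac12(U-M)\le J\le CM^{1/4}U.\tag{4}$$
Up to an additive $M$, then, the visible LREP, the hidden biases, and the largest weight of each hidden unit determine $J$ within a factor $O(M^{1/4})$. No randomness, sparsity or sign condition is assumed.

### 3.2 Sharpness and the Threshold for Equivalence

**Theorem 3.3.** Let $K\ge1$, $M\le KN$, $w>0$ and $v\ge\max\{N,wM\}$. Let $J^*$ be the supremum of $J$ over RBMs with
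$$\max_{j,i}|W_{ji}|\le w,\qquad |b|_1\le KN,\qquad V\le v.$$
Then, with constants depending only on $K$,
$$c\big(v+M^{3/4}\sqrt{wv}\big)\le J^*\le C\big(v+M^{3/4}\sqrt{wv}\big).$$

There is no logarithmic loss, so we can say exactly when the equivalence in KNV holds.

**Corollary 3.4.** Fix sequences $M=M_N=O(N)$ and $w=w_N>0$. Consider RBM sequences with weights bounded in magnitude by $w$ and with $|b|_1=O(N)$.

(i) If $wM^{3/2}=O(N)$, every such sequence has $V\le J=O(V+N)$. Its visible model is S-stable if and only if its joint model is, and likewise for S-instability.

(ii) Otherwise, some such sequence with zero biases has $V\le N$ and a joint model that is not S-stable. If $wM^{3/2}/N\to\infty$, this joint model is S-unstable.

**Remark 3.5.** The examples behind Theorem 3.3 use random weights. They are analogues on the cube of the almost Euclidean sections of $\ell_1^M$ of Figiel, Lindenstrauss and Milman (1977). Related lower bounds on the number of rows are due to Bourgain, Lindenstrauss and Milman (1989), for the ball in fixed dimension, and to Li (2026), for specially constructed subspaces and up to logarithmic factors. Proposition 3.1 applies to every matrix and uses only its values on the cube.

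### 3.3 Instability Shared by All Representations

The uniform distribution in Section 2.2 also has the stable representation $\theta=0$. One might hope that concealed instability always reflects a wasteful choice of parameters. It does not.

**Theorem 3.6.** Fix $w>0$, and let $M=O(N)$ with $M/N^{2/3}\to\infty$. There is $c=c(w)>0$ such that, for all large $N$, some RBM $\theta$ with $M$ hidden units, zero biases, weights in $\{0,\pm w\}$ and $V\le N$ has the following property. Every RBM $\theta'$ on the same visible variables, with any number of hidden units and any parameters, that satisfies
$$\max_x\left|\log\frac{P_{\theta'}(x)}{P_\theta(x)}\right|\le cM^{1/4}N^{1/2}$$
has joint LREP at least $cM^{3/4}N^{1/2}$.

By Theorem 3.2, $\theta$ itself attains this order. Martens et al. (2013) exhibit distributions that require exponential size or exponential weights in any RBM. Here the target is itself an RBM of at most linear width with bounded weights.

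## 4 Illustrations

In this section $M=O(N)$ and $|b|_1=O(N)$.

### 4.1 Bounded Weights

For fixed $w$, the two notions of stability agree throughout the class exactly when $M=O(N^{2/3})$. If $M$ has order $N^\alpha$ with $2/3<\alpha\le1$, the largest joint LREP compatible with visible stability has order $N^{1/2+3\alpha/4}$.

### 4.2 Layers of Equal Size

For $M=N$, the threshold is $w=O(N^{-1/2})$, the familiar scaling of spin glass couplings.

Suppose instead that $M=N$ and each hidden unit has $d$ nonzero weights, all $\pm1$. Then $J\ge N\sqrt d$, and (4) gives
$$V/N\ge c\sqrt d\,N^{-1/4}-O(1).$$
If $d/\sqrt N\to\infty$, the visible model is therefore S-unstable for every choice of graph, signs and visible biases. If $d=O(\sqrt N)$, Lemma A.3 provides a choice that is S-stable.

## 5 Statistical Consequences

### 5.1 Implications for Simulation

Visible stability does not protect a sampler that uses the hidden layer. Consider block Gibbs sampling in Example 2.2, started at $x$. For $i\le n$, the variable $D_i=x_i\sum_jW_{ji}H_j$ is a sum of $N$ independent signs. Its mean is $(N/n)\,\mathrm E[s\tanh s]\ge cN/\sqrt n$, where $s$ is a sum of $n$ fair signs.

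Given $H$, coordinate $i$ flips with probability at most $e^{-2D_i}$. By Hoeffding's inequality, a sweep changes one of the first $n$ coordinates with probability at most $2ne^{-cN/n}$. Mixing therefore takes $\exp(\Omega(N/\log N))$ sweeps, although the visible variables are independent fair coins.

### 5.2 Checking and Imposing Stability

Semidefinite programming approximates $\|W\|$ within a constant factor (Alon and Naor, 2006). Under Corollary 3.4(i), inequality (2) then determines $V+N$ within a constant factor, without a search over visible outcomes.

KNV suggest constraining parameters by $|\theta|_1=O(N)$, which makes the joint model stable. Theorem 3.6 with $M=N$ shows a cost of any constraint that enforces joint stability. Some stable visible models, represented exactly by $N$ hidden units with weights in $\{0,\pm1\}$, then need $\Omega(N^{5/4})$ hidden units. This remains true if every probability may be wrong by a factor $\exp(cN^{3/4})$.

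## 6 Concluding Remarks

With $M=O(N)$ and hidden biases of total size $O(N)$, the ratio $wM^{3/2}/N$ decides whether hidden units can conceal instability. We have not determined the sharp bound when $V$ is much smaller than $wM$. For example, take $M=N$, $w=1$, zero biases and an exactly uniform marginal. Our results place the largest $J$ between orders $N\sqrt{\log N}$ and $N^{5/4}$. Models with several hidden layers are also left open.

## Appendix A: Proofs of the Results

Besides textbook moment and concentration inequalities, we use four published results. Here $\gamma$ denotes a standard normal variable independent of everything else.

* **Normal approximation** (Chen, Goldstein and Shao, 2011, Chapter 3). If the $X_i$ are independent and centered, with $|X_i|\le r$ and total variance $\sigma^2$, then $|\mathrm Eh(\sum X_i)-\mathrm Eh(\sigma\gamma)|\le Cr$ for every 1-Lipschitz $h$.
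* **Gaussian correlation** (Royen, 2014). The standard Gaussian measure of a finite intersection of closed, origin-symmetric convex sets is at least the product of their measures.
* **Grothendieck's inequality** (see Krivine, 1979). For Euclidean vectors $\alpha_i,\beta_j$ of norm at most one, $|\sum_{j,i}W_{ji}\,\alpha_i^T\beta_j|\le2\|W\|$.
* **Tree packing** (Nash-Williams, 1961; Tutte, 1961). A multigraph has two edge-disjoint spanning trees if every partition of its vertices into $p$ parts is crossed by at least $2(p-1)$ edges.

Write $B^\circ$ for $B$ with its diagonal set to zero. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius inner product and norm. Put
$$\Psi(s,v)=\mathrm E|s+\sqrt v\gamma|,\qquad \varphi_v(s)=\partial_v\Psi(s,v)=(2\pi v)^{-1/2}e^{-s^2/(2v)}.$$

### A.1 Two Lemmas

The first lemma realizes prescribed correlations on the cube. It requires no bound on the operator norm of $B$. The entrywise inversion of a covariance map follows Krivine (1979). The approximation argument uses a Stein kernel, as in Chatterjee (2009), and a diagram expansion, as in Breuer and Major (1983).

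**Lemma A.1.** Let $\kappa=1/(8e)$ and $m\in[-1,1]^N$. Let $B$ be a positive semidefinite $N\times N$ matrix whose rows have Euclidean norm at most one. There is a random $x\in\{\pm1\}^N$ such that, for every unit vector $u$,
$$\Big|\mathrm E|u^Tx|-\Psi\Big(\tfrac12u^Tm,\ 1-\tfrac14\sum_iu_i^2m_i^2+\kappa u^TB^\circ u\Big)\Big|\le C|u|_\infty(1+|Bu|).$$

**Proof.** Define $\Sigma_{ii}=1$ and $\Sigma_{ik}=\operatorname{arcsinh}(B_{ik}/2)$ for $i\ne k$. The matrix $\Sigma-I-B^\circ/2$ has absolute row sums at most $1/48$. Hence $\Sigma$ is positive definite, and
$$\sum_k\Sigma_{ik}^2\le2,\qquad |\Sigma u|\le2+|Bu|.\tag{5}$$
Let $g\sim\mathcal N(0,\Sigma)$. The variables $\sin g_i$ have covariances $e^{-1}\sinh\Sigma_{ik}$, which form the matrix
$$\Gamma=e^{-1}\big((\sinh1)I+B^\circ/2\big).$$

Given $g$, let $\chi_i$ be independent signs with means $\sin g_i$. Independently, take independent signs $\zeta_i$ with means $m_i$ and independent fair bits $\xi_i\in\{0,1\}$. Set $x_i=(1-\xi_i)\zeta_i+\xi_i\chi_i$. Then $\mathrm Ex=m/2$, and $\mathrm{Cov}(x_i,x_k)=\kappa B_{ik}$ for $i\neq k$. So the arguments of $\Psi$ in the statement are the mean and variance of $u^Tx$.

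Put $\eta=|u|_\infty$ and $\tilde u_i=\xi_iu_i$. Write $u^Tx=Z_1+Z_2+Z_3$, where
$$Z_1=\sum_i(1-\xi_i)u_i\zeta_i,\qquad Z_2=\sum_i\tilde u_i\sin g_i,\qquad Z_3=\sum_i\tilde u_i(\chi_i-\sin g_i).$$
These variables are uncorrelated. Call their variances $v_1,v_2,v_3$, and note that $v_3\ge1/4$. We replace them in turn by independent Gaussians.

By Hermite expansion, even functions of $g_i$ and $g_k$ that are bounded by one have covariance at most $\Sigma_{ik}^2$ in magnitude. By (5), the matrix $(\Sigma_{ik}^2)$ has operator norm at most 2. We use these two facts twice.

*Replacing $Z_3$.* Given $(\xi,\zeta,g)$, normal approximation replaces $Z_3$ by $\sigma\gamma$ at cost $C\eta$, where $\sigma^2=\sum_i\xi_iu_i^2\cos^2g_i$. We have $\mathrm E\sigma^2=v_3$ and $\mathrm{Var}(\sigma^2)\le2\sum_iu_i^4\le2\eta^2$. Thus $\mathrm E|\sigma-\sqrt{v_3}|\le C\eta$, and
$$\mathrm E|u^Tx|=\mathrm Eh(Z_1+Z_2)+O(\eta),\qquad h=\Psi(\cdot,v_3),\quad |h''|\le C.$$

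*Replacing $Z_2$.* Let $g^r=rg+\sqrt{1-r^2}\,g'$, with $g'$ an independent copy of $g$. Set
$$T=\int_0^1T_r\,dr,\qquad T_r=\sum_{i,k}\tilde u_i\tilde u_k\Sigma_{ik}\cos g_i\cos g_k^r.$$
Gaussian integration by parts gives $\mathrm E[Z_2f(Z_2)\mid\xi,\zeta]=\mathrm E[Tf'(Z_2)\mid\xi,\zeta]$ for smooth Lipschitz $f$. In particular, $\mathrm ET=v_2$. Differentiating $\mathrm Eh(Z_1+\sqrt sZ_2+\sqrt{(1-s)v_2}\,\gamma)$ in $s$ gives $\frac12\mathrm E[h''(\cdot)(T-v_2)]$. The replacement therefore costs at most $C\sqrt{\mathrm{Var}\,T}$. We claim that
$$\mathrm{Var}\,T\le C\eta^2(1+|Bu|^2).\tag{6}$$

First, $\mathrm E[T\mid\xi]=\tilde u^T\Gamma\tilde u$. Expanding in the independent signs $2\xi_i-1$ bounds its variance by
$$\sum_iu_i^2(\Gamma u)_i^2+\sum_{i,k}u_i^2u_k^2\Gamma_{ik}^2\le C\eta^2(1+|Bu|^2).$$

Next fix $\xi$ and $r$. Put $X_i=\cos g_i-e^{-1/2}$ and $X_i'=\cos g_i^r-e^{-1/2}$. Up to a constant, $T_r$ equals
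$$e^{-1/2}\sum_i\tilde u_i(\Sigma\tilde u)_i(X_i+X_i')+R,\qquad R=\sum_{i,k}\tilde u_i\tilde u_k\Sigma_{ik}X_iX_k'.$$
The first sum has variance at most $C\eta^2|\Sigma\tilde u|^2$, and $\mathrm E|\Sigma\tilde u|^2\le|\Sigma u|^2+1$. So (6) follows once we show $\mathrm{Var}(R\mid\xi)\le C\eta^2$.

For jointly Gaussian standard variables $G_1,\dots,G_\ell$ with correlations $r_{st}$, and independent fair signs $\epsilon_s$,
$$\mathrm E\prod_s\cos G_s=e^{-\ell/2}\,\mathrm E_\epsilon\exp\Big(-\sum_{s<t}\epsilon_s\epsilon_tr_{st}\Big)=e^{-\ell/2}\sum_{\mathcal G}\prod_{s<t}\frac{(-r_{st})^{n_{st}}}{n_{st}!}.$$
The sum runs over loopless multigraphs with edge multiplicities $n_{st}$ and all degrees even. By inclusion–exclusion, centering each cosine removes the graphs with an isolated vertex. Hence $\mathrm{Cov}(X_{i_1}X'_{i_2},X_{i_3}X'_{i_4})$ is this expression with $\ell=4$, restricted to graphs with positive even degrees and an edge between $\{1,2\}$ and $\{3,4\}$. Here $|r_{st}|\le|\Sigma_{i_si_t}|$.

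In $\mathrm{Var}(R\mid\xi)$, the coefficients $\Sigma_{i_1i_2}\Sigma_{i_3i_4}$ add the edges $12$ and $34$. Every degree in the enlarged graph is odd and at least 3. Every cut into two pairs is nonempty and of even size. Partitions into 2, 3 and 4 parts are thus crossed by at least 2, 4 and 6 edges. So there are edge-disjoint spanning trees $\mathcal T_1,\mathcal T_2$.

Since $|\Sigma_{ik}|\le1$, the contribution of this graph is at most $1/\prod n_{st}!$ times
$$\sum_{i_1,\dots,i_4}\eta^2\,\frac{u_{i_1}^2+u_{i_2}^2}{2}\cdot\frac12\Big(\prod_{st\in\mathcal T_1}\Sigma_{i_si_t}^2+\prod_{st\in\mathcal T_2}\Sigma_{i_si_t}^2\Big)\le8\eta^2.$$
For the last inequality, root each tree at the vertex carrying $u^2$ and sum from the leaves using (5). The factors $1/\prod n_{st}!$ sum to at most $e^6$, which proves (6).

*Replacing $Z_1$.* We are left with $\mathrm E\Psi(Z_1,v_2+v_3)$. The summands of $Z_1$ are independent and $\Psi$ is 1-Lipschitz in its first argument, so normal approximation costs a further $C\eta$. $\square$

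Let $\mu$ be standard Gaussian measure on $\mathbb R^N$ conditioned on $[-1,1]^N$. The second lemma satisfies many convex constraints at once, in the manner of vector balancing arguments (cf. Giannopoulos, 1997).

**Lemma A.2.** Let $\Lambda_k$ be finitely many bilinear maps from $\mathbb R^N\times\mathbb R^N$ to Euclidean spaces. Let $\ell_k$ be the mean of $|\Lambda_k|^2$ at independent standard Gaussian arguments, and let $\ell=\sum_k\ell_k$. If every $\ell_k\le1/4$, then
$$(\mu\otimes\mu)\{|\Lambda_k(y,y')|\le1\text{ for all }k\}\ge\tfrac12e^{-8\ell}.$$

**Proof.** Apply Gaussian correlation with the cube as one of the sets. It shows that the $\mu$-measure of an intersection of symmetric convex sets is at least the product of their Gaussian measures.

Let $\ell_k(y)$ be the Gaussian mean of $|\Lambda_k(y,\cdot)|^2$, a nonnegative quadratic form in $y$. We use Markov's inequality and $1-s\ge e^{-2s}$ on $[0,1/2]$. The conditions $\ell_k(y)\le1/2$ for all $k$ and $\sum_k\ell_k(y)\le2\ell$ hold together with $\mu$-probability at least $\frac12\prod_k(1-2\ell_k)\ge\frac12e^{-4\ell}$. For each such $y$, the admissible $y'$ have $\mu$-measure at least $\prod_k(1-\ell_k(y))\ge e^{-4\ell}$. $\square$

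### A.2 The Upper Bounds

**Proof of Proposition 3.1.** We may assume that $W\ne0$ and delete its zero rows. By (3), $\|W\|\le S+\omega$. If $S\le\omega$ we are done, so assume $\omega<S$. Then $\|W\|\le2S$, and it suffices to prove
$$S^2\le C\sqrt M\,\rho(\omega+\rho).\tag{7}$$
Put
$$p_j=|W_j|/S,\qquad u_j=W_j/|W_j|,\qquad \eta_j=|u_j|_\infty,\qquad \eta=\sum_jp_j\eta_j=\rho/S.$$
We may assume that $\eta$ is below any fixed absolute constant, since otherwise $S\le C\rho$ and (7) holds.

*Step 0: constants.* The coordinates under $\mu$ are independent, symmetric and bounded, with a fixed positive variance. By the Paley–Zygmund inequality, there is $c_0\in(0,1)$ such that
$$\big(\mathrm E_\mu\min\{1,|z^Ty|\}\big)^2\ge4c_0|z|^2\qquad(|z|\le1).\tag{8}$$
For $v\ge1/2$, define
$$\Phi_v(s,s')=\varphi_v\Big(\frac{s-s'}4\Big)-\varphi_v\Big(\frac{s+s'}4\Big)=\frac{2e^{-(s^2+s'^2)/(32v)}}{\sqrt{2\pi v}}\sinh\frac{ss'}{16v}.$$
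Then $|\Phi_v|\le1$ and $ss'\Phi_v(s,s')\ge0$. With $L=32/c_0$, there is $c_1>0$ such that
$$ss'\Phi_v(s,s')\ge c_1(ss')^2\qquad(|s|,|s'|\le L,\ \ 1/2\le v\le2).\tag{9}$$
Set
$$\beta=\min\Big\{\frac{c_0}4,\frac{c_1c_0^2}8\Big\},\qquad\delta=\frac{\beta^2}{48},\qquad n=\frac{\delta^4}{512\eta^2},\qquad t=\frac14\sqrt{\frac{\delta n}M}.$$
We assume that $\eta\le\delta$ and that the real number $n$ is large.

*Step 1: removing dominant directions.* The matrix $\sum_jp_j(1+\eta_j/\eta)u_ju_j^T$ has trace 2. Let $\Pi$ project onto its eigenspaces with eigenvalues at most $1/n$, and put $z_j=\Pi u_j$. Then $\Pi^\perp=I-\Pi$ has rank at most $2n$, and
$$\sum_jp_jz_jz_j^T\preceq I/n,\qquad\sum_jp_j\eta_jz_jz_j^T\preceq\eta I/n.\tag{10}$$
This projection loses little. Indeed,
$$S\sum_jp_j(1-|z_j|^2)=\sum_{j,i}W_{ji}\,(\Pi^\perp e_i)^T(\Pi^\perp u_j).$$
By Grothendieck's inequality, the indices with $|\Pi^\perp e_i|\le\delta/8$ contribute at most $\delta\|W\|/4\le\delta S/2$. There are at most $128n/\delta^2$ other indices. By Cauchy–Schwarz, they contribute at most $\rho\sqrt{128n}/\delta=\delta S/2$. Hence
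$$\sum_jp_j(1-|z_j|^2)\le\delta.\tag{11}$$

*Step 2: a small matrix that imitates $yy'^T$.* On $N\times N$ matrices, define the positive semidefinite operator
$$\mathcal QX=\sum_jp_j\langle X,z_jz_j^T\rangle z_jz_j^T,$$
which has rank at most $M$. Let $\mathcal P$ project onto its eigenspaces with eigenvalues at least $\delta/M$. Then
$$\operatorname{rank}\mathcal P\le M,\qquad\mathcal P\preceq\frac M\delta\mathcal Q,\qquad\sum_jp_j\|(I-\mathcal P)(z_jz_j^T)\|_F^2=\operatorname{tr}\big((I-\mathcal P)\mathcal Q\big)\le\delta.\tag{12}$$

For $y,y'\in\mathbb R^N$, let $A=t\,\mathcal P(yy'^T)$. This matrix lies in the span of the $z_jz_j^T$, so it is symmetric and $A=\Pi A\Pi$. Put
$$Y_j=u_j^Ty,\quad Y_j'=u_j^Ty',\quad\hat Y_j=z_j^Ty,\quad\hat Y_j'=z_j^Ty',$$
$$q_j=u_j^TA^\circ u_j,\qquad d_j=\sum_iu_{ji}^2y_iy_i'.$$
We claim that some $y,y'\in[-1,1]^N$ satisfy all of the following.

(a) $|Ae_i|^2\le1/4$ for every $i$.

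(b) $\|A\|_F^2\le\delta n/4$.

(c) $\sum_jp_j(q_j/t-Y_jY_j')^2\le\beta^2$.

(d) $\sum_jp_j(Y_jY_j'-\hat Y_j\hat Y_j')^2\le\beta^2$.

(e) $\sum_jp_jd_j^2/\eta_j\le4\eta$.

(f) $\sum_jp_j\min\{1,|\hat Y_j|\}\min\{1,|\hat Y_j'|\}\ge c_0$.

The left sides of (a)–(e) are squared norms of bilinear maps. We compute their Gaussian means from $\mathrm E\langle X,yy'^T\rangle^2=\|X\|_F^2$.

* For (a), (10) and (12) give at most $t^2(M/\delta)\sum_jp_jz_{ji}^2|z_j|^2\le1/16$.
* For (b), the mean is at most $t^2M=\delta n/16$. This also bounds the sum over $i$ of the means in (a).
* For (d), use $\|u_ju_j^T-z_jz_j^T\|_F^2=1-|z_j|^4$. By (11), the mean is at most $2\delta$.
* For (e), let $D_j=\operatorname{diag}(u_{ji}^2)$. Since $\|D_j\|_F^2\le\eta_j^2$, the mean is at most $\eta$.
* For (c), the $j$th bilinear form has matrix $\mathcal P(z_jz_j^T)-\mathcal PD_j-u_ju_j^T$. By (12) and the last two items, the mean is at most $3(\delta+\eta+2\delta)\le\beta^2/4$.

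Each mean is at most a quarter of the corresponding right side. After normalization, Lemma A.2 applies with $\ell\le\delta n/4+1$. So (a)–(e) hold with $\mu\otimes\mu$-probability at least $\frac12e^{-2\delta n-8}$.

By (8) and (11), the left side of (f) has mean at least $2c_0$. By (10), it is $\sqrt{2/n}$-Lipschitz in $(y,y')$. The coordinatewise monotone map from Gaussian measure to $\mu$ is 1-Lipschitz, so Gaussian concentration shows that (f) fails with probability at most $e^{-c_0^2n/4}$. Since $2\delta\le c_0^2/384$ and $n$ is large, the claim follows. Fix such $y,y'$.

*Step 3: four distributions.* By (b), (e), (10) and Cauchy–Schwarz,
$$\sum_jp_j|Au_j|^2\le\delta/4,\qquad\sum_jp_j\eta_j|Au_j|\le\eta,\qquad\sum_jp_j|d_j|\le2\eta.\tag{13}$$
Let $\bar A=(A^2)^{1/2}$. For $\sigma,\tau\in\{\pm1\}$, apply Lemma A.1 with
$$m=(y+\sigma y')/2,\qquad B=\bar A+\tau A.$$
The matrix $B$ is positive semidefinite and satisfies $|Bu|\le2|Au|$ for all $u$. By (a), its rows have norm at most one.

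Call the resulting vector $x^{\sigma\tau}$. Then $u_j^Tx^{\sigma\tau}$ has mean $(Y_j+\sigma Y_j')/4$ and variance $v_j+\tau\kappa q_j-\sigma d_j/8$, where
$$v_j=1-\frac1{16}\sum_iu_{ji}^2(y_i^2+y_i'^2)+\kappa u_j^T\bar A^\circ u_j.$$
Because $u_j^TB^\circ u_j\ge-1$, we have $v_j\pm\kappa q_j\ge3/4$. Also $|d_j|\le1$, so dropping $\sigma d_j/8$ changes $\Psi$ by at most $|d_j|$. Lemma A.1 and (13) give
$$\frac{\mathrm E|Wx^{\sigma\tau}|_1}S=\sum_jp_j\Psi\Big(\frac{Y_j+\sigma Y_j'}4,\ v_j+\tau\kappa q_j\Big)+O(\eta).$$
Multiply by $-\sigma\tau$ and add the four identities. The left side is at most $2\omega/S$, so
$$2\kappa\sum_jp_jq_j\lambda_j\le\frac{2\omega}S+C\eta,\qquad\text{where }\lambda_j=\frac12\int_{-1}^1\Phi_{v_j+s\kappa q_j}(Y_j,Y_j')\,ds.\tag{14}$$

*Step 4: the contributions do not cancel.* For every $j$ we have $|\lambda_j|\le1$ and $\lambda_jY_jY_j'\ge0$. Let $\mathcal I$ be the set of $j$ with $|Y_j|,|Y_j'|\le L$ and $|Au_j|\le1$.

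By convexity, $\sum_jp_j|Y_j|=|Wy|_1/S\le2$, and likewise for $y'$. Markov's inequality and (13) give $\sum_{j\notin\mathcal I}p_j\le4/L+\delta/4\le c_0/4$. Then (d) and (f) give
$$\sum_{j\in\mathcal I}p_j\min\{1,|Y_jY_j'|\}\ge c_0-\beta-c_0/4\ge c_0/2.$$
For $j\in\mathcal I$ we have $v_j\pm\kappa q_j\le1+2\kappa\le2$. By (9), Cauchy–Schwarz and (c),
$$\frac1t\sum_jp_jq_j\lambda_j\ge\sum_jp_j\lambda_jY_jY_j'-\beta\ge\frac{c_1c_0^2}4-\beta\ge\frac{c_1c_0^2}8.$$
Thus (14) yields $t\le C(\omega+\rho)/S$. Since $t$ is an absolute constant times $S/(\rho\sqrt M)$, this is (7). $\square$

**Proof of Theorem 3.2.** Since $|s|-\log2\le\log\cosh s\le|s|$, equation (1) shows that $a^Tx+|Wx|_1$ varies over the cube by at most $V+2|b|_1+M\log2\le2U$. The same bound holds for its even part $|Wx|_1$ and its odd part $a^Tx$. So $\omega\le2U$ and $|a|_1\le U$. Now combine Proposition 3.1 with (2). $\square$

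### A.3 The Lower Bounds

**Lemma A.3.** Let $1\le n\le N$. Take zero biases, independent uniform weights $\pm w$ in the first $n$ columns of $W$, and zeros elsewhere. Then $J\ge wM\sqrt n$. Except with probability $2^{n+1}e^{-2n}<1$, also $V\le4wn\sqrt M$. If $n=1$, then $V=0$.

**Proof.** The first claim is $J\ge S$, and the last holds because $\cosh$ is even. The distribution of $F(x)=\sum_j\log\cosh(W_j^Tx)$ does not depend on $x$. Changing one of the $nM$ random signs changes $F(x)$ by at most $2w$. The bounded differences inequality gives
$$\Pr\{|F(x)-\mathrm EF(x)|>2wn\sqrt M\}\le2e^{-2n}.$$
Take a union bound over the $2^n$ relevant values of $x$. $\square$

**Proof of Theorem 3.3.** The upper bound follows from Theorem 3.2, since $\rho\le wM$ and $U\le(2+2K)v$.

Visible biases alone give $J=V=v$, which proves the lower bound when $wM^{3/2}\le v$. Otherwise put $n_*=v/(4w\sqrt M)$, so that $n_*<M\le KN$. Apply Lemma A.3 with
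$$n=\max\{1,\lfloor\min\{n_*,N\}\rfloor\}\ge n_*/(2K).$$
Either $n=1$ or $n\le n_*$, so we obtain an RBM with zero biases and
$$V\le v,\qquad J\ge(8K)^{-1/2}M^{3/4}\sqrt{wv}.\tag{15}$$
The derivation of (15) did not use $v\ge wM$. $\square$

**Proof of Corollary 3.4.** In case (i), $\rho\le\rho\sqrt M\le wM^{3/2}=O(N)$. Thus $U=O(V+N)$, and Theorem 3.2 gives $J=O(V+N)$. The equivalences follow because $N+M$ has order $N$.

In case (ii), use (15) with $v=N$ whenever $wM^{3/2}>N$, and take $\theta=0$ otherwise. At indices of the first kind, $J/(N+M)\ge c\sqrt{wM^{3/2}/N}$, with $c$ depending on $\sup M/N$. $\square$

**Proof of Theorem 3.6.** Use Lemma A.3 with $n=10k$ and $k=\lfloor N/(40w\sqrt M)\rfloor$. Since $M=O(N)$, $k$ is at least of order $\sqrt N$, so $M^2/k^5\to0$. For large $N$ we have $n\le N$ and $w\sqrt k\ge1$. With probability tending to one, $V\le N$.

Split the first $n$ coordinates into ten blocks of size $k$. For a function $F$ on the cube, let $\mathcal F(F)$ be the $k^5\times k^5$ matrix with entries
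$$\mathrm E[F(x)\,x_{i_1}\cdots x_{i_{10}}],$$
where $x$ is uniform and $i_l$ lies in block $l$. Rows are indexed by $(i_1,\dots,i_5)$ and columns by $(i_6,\dots,i_{10})$. The map $\mathcal F$ annihilates affine functions, and $\|\mathcal F(F)\|_F\le\max|F|$ by Bessel's inequality.

Integrating the Fourier representation of $\operatorname{sech}^2$ twice gives
$$\log\cosh s=\int_0^\infty(1-\cos\tau s)\,\nu(\tau)\,d\tau,\qquad\nu(\tau)=\frac1{\tau\sinh(\pi\tau/2)}\le\frac2{\pi\tau^2}.\tag{16}$$

*A bound for every RBM.* For $z\in\mathbb R^N$, independence of the blocks makes $\mathcal F(e^{\mathrm i\tau z^Tx})$ a tensor product of ten vectors, times a scalar of modulus at most one. By Bessel's inequality, each vector has norm at most $\min\{1,\tau|z|\}$. The nuclear norm $\|\cdot\|_*$ of this matrix is therefore at most $\min\{1,\tau^2|z|^2\}$.

By (16), $\|\mathcal F(\log\cosh(s+z^Tx))\|_*\le(4/\pi)|z|$ for every real $s$. Sum over hidden units and use $S\le J$. Every RBM $\theta'$, with joint LREP $J'$, then satisfies
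$$\|\mathcal F(\log P_{\theta'})\|_*\le2J'.\tag{17}$$

*The random RBM.* Let $u_j^l$ be block $l$ of $W_j$, scaled to unit length. Let $G_1$ and $G_2$ have $j$th columns $u_j^1\otimes\dots\otimes u_j^5$ and $u_j^6\otimes\dots\otimes u_j^{10}$. Evaluating (16) block by block gives
$$\mathcal F(\log P_\theta)=\alpha\,G_1G_2^T,\qquad\alpha=\int_0^\infty k^5\sin^{10}(\tau w)\cos^{10(k-1)}(\tau w)\,\nu(\tau)\,d\tau.$$
The integrand is nonnegative, and it is at least $c/\tau^2$ when $1/2\le\tau w\sqrt k\le1$. Thus $\alpha\ge cw\sqrt k$.

For $s=1,2$, the matrix $G_s^TG_s$ has unit diagonal and off-diagonal entries of mean square $k^{-5}$. So $\mathrm E\|G_s^TG_s-I\|_F^2\le M^2/k^5\to0$. Fix an outcome for which $V\le N$ and both norms are at most $1/2$. Then $G_1G_2^T$ has $M$ nonzero singular values, each at least $1/2$.

Let $O$ be the matrix obtained by replacing those singular values by one. It has operator norm one and Frobenius norm $\sqrt M$. If $\max_x|\log P_{\theta'}(x)-\log P_\theta(x)|\le\alpha\sqrt M/4$, then (17) gives
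$$2J'\ge\langle O,\mathcal F(\log P_{\theta'})\rangle\ge\frac{\alpha M}2-\sqrt M\cdot\frac{\alpha\sqrt M}4=\frac{\alpha M}4.$$
Since $\alpha\ge c\sqrt{wN}\,M^{-1/4}$, the theorem follows. $\square$
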